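# Robust Reinforcement Learning under Bellman Completeness: Contamination Is the Only Learnable Divergence Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman completeness and data coverage make standard offline reinforcement learning (RL) learnable with a sample size independent of the number of states. In robust RL, model-free guarantees for divergence balls assume more: a second small function class must contain the dual variables of the worst-case problem. Whether this assumption can be dropped has been open. We answer the question for every uncertainty model that does not depend on how states are named or split. Apart from one trivial case, completeness and coverage suffice exactly when the robust backup is the root of a one-sample temporal-difference (TD) error. Among all divergence balls, this happens only for $R$-contamination. For KL, $\chi^2$ and total variation balls, and any $\delta>0$, some constant accuracy requires $\Omega(|\mathcal S|^{1-\delta})$ samples, even with a complete class of four functions. For total variation, the sample complexity at accuracy $\epsilon$ grows as $|\mathcal S|^{1-\epsilon^{\Theta(1)}}$.

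## 1 Introduction

Value-based RL in large state spaces rests on a basic guarantee. If a class $\mathcal F$ is closed under the Bellman operator and the data have good coverage, then a near-optimal policy can be learned with a sample size proportional to $\log|\mathcal F|$ (Munos and Szepesvári, 2008; Chen and Jiang, 2019).

Robust RL replaces the expectation over the next state by a worst case over an uncertainty set. In tabular problems this need not cost more samples: total variation robustness is no harder than standard RL (Shi et al., 2023). With function approximation, however, the basic guarantee has had no robust counterpart for divergence balls. The usual method writes the worst case in dual form and fits the dual variable as a function of the state-action pair. It therefore assumes a small class containing that function (Panaganti et al., 2022; Ghosh et al., 2026). This raises a question: *for which uncertainty sets do completeness and coverage alone suffice?*

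Our starting point is an observation of Wang and Zou (2021). Under $R$-contamination, a single observed transition gives an unbiased robust backup. They used this to design incremental algorithms. We show that a nonlinear form of their one-sample property is exactly what separates learnable from unlearnable robust problems. Our results are the following.

- We extend the one-sample backup to a notion of *score*. Any uncertainty model with a score is learnable at rate $\log|\mathcal F|/\epsilon^2$, with no dual class.
- We prove the converse. A nontrivial model without a score needs $\Omega(\sqrt{|\mathcal S|})$ samples at some constant accuracy, whatever the algorithm.
- We show that contamination is the only learnable model whose constraint is jointly convex in the nominal and perturbed distributions. This covers all $\varphi$-divergence balls.
- For KL, $\chi^2$ and total variation balls we raise the exponent $1/2$ arbitrarily close to $1$. For total variation we also give an upper bound of the same form.

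### 1.1 Related Work

**Robust RL with Function Approximation.** The closest positive result is that of Panaganti et al. (2022) for total variation. It assumes a fail state, completeness, coverage and dual realizability. Bruns-Smith and Zhou (2023) use a class of conditional quantiles for likelihood-ratio constraints, and Ghosh et al. (2026) use a dual class in interactive multi-agent problems. Other approaches assume a class of transition models (Blanchet et al., 2023), or use repeated draws at one pair or feature-dependent sets (Zhou et al., 2023). We show that for divergence balls other than contamination, some additional resource is necessary.

**Lower Bounds in RL.** Foster et al. (2022) show that realizability and coverage do not suffice for standard offline RL. Their instances violate completeness. Lu et al. (2024) show that robust RL is hard when the adversary can reach states that training cannot, an obstacle that a fail state removes. Our instances have completeness, coverage and a fail state. We borrow the device of hiding information in a large layer of rarely repeated states from Foster et al., and moment matching from distribution testing (Raskhodnikova et al., 2009).

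**Elicitable Risk Measures.** Convex level sets are a classical necessary condition for estimating a statistic by loss minimization (Gneiting, 2011), and they also govern multicalibration (Noarov and Roth, 2023). Risk measures with this property were characterized by Weber (2006), Ziegel (2016) and Aygün et al. (2023). Our scores are a version of the Orlicz premia in the last paper, and Appendix B.3 adapts Weber's separation argument. What we add is the equivalence with learnability in RL, the uniqueness of contamination, and the bounds in $|\mathcal S|$.

## 2 Preliminaries

**Robust Markov Decision Process.** Let $\mathcal S$ and $\mathcal A$ be finite, and let $s_0$ be the initial state. The reward $r(s,a)\in[0,1]$ is known, and the nominal kernel $\{p^a_s\}$ is unknown. Fix $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$.

An *uncertainty model* assigns to each distribution $p$ on each finite set a compact convex set $\mathcal P(p)\ni p$ of distributions on that set. Let
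$$\sigma(p,v)=\min_{q\in\mathcal P(p)}q^\top v .$$
With $V_f(s)=\max_af(s,a)$, define
$$\mathbf Tf(s,a)=r(s,a)+\gamma\sigma(p^a_s,V_f),\qquad \mathbf T_\pi f(s,a)=r(s,a)+\gamma\sigma(p^a_s,f(\cdot,\pi)).$$
Both operators are $\gamma$-contractions in $\|\cdot\|_\infty$. Their fixed points are the robust action-value functions $Q^*$ and $Q^\pi$ (Iyengar, 2005; Nilim and El Ghaoui, 2005). A policy is $\epsilon$-optimal if $V^*(s_0)-V^\pi(s_0)\le\epsilon$.

**Learning Problem.** The learner receives a finite nonempty class $\mathcal F$ and $n$ independent transitions, with $(s,a)\sim\mu$ and $s'\sim p^a_s$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $\mu$.

**Assumption 1** (Fail state). A known state $\bot$ is nominally absorbing and has zero reward.

**Assumption 2** (Robust completeness). Every $f\in\mathcal F$ satisfies $r\le f\le H$, $f(\bot,\cdot)=0$ and $\mathbf Tf\in\mathcal F$.

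**Assumption 3** (Coverage). For all $s,a,s',a'$, we have $p^a_s(s')\le C\mu(s',a')$ and $1\le C\mu(s_0,a')$.

Since $\mathcal F$ is finite and $\mathbf T$ is a contraction, $Q^*\in\mathcal F$. Assumption 3 is a strong form of coverage, which strengthens our lower bounds. Under it, standard RL does not even need completeness (Xie and Jiang, 2021).

A model is *learnable* if some algorithm returns an $\epsilon$-optimal policy with probability at least $2/3$ under Assumptions 1–3, with $n$ depending only on $\gamma,\epsilon,C$ and $|\mathcal F|$.

## 3 One-Sample Scores for Uncertainty Models

Throughout, models are *invariant*: $\sigma(p,v)$ depends only on $\min v$ and on the law of $v$ under $p$. A model is *convex* if $\{(p,q):q\in\mathcal P(p)\}$ is convex on each finite set.

**Remark 1.** Let $\varphi:[0,\infty)\to(-\infty,\infty]$ be convex and lower semicontinuous, with $\varphi(1)=0$. The ball
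$$\mathcal P(p)=\Big\{q:\sum_sp_s\varphi(q_s/p_s)\le\rho\Big\},$$
with the usual limit convention at $p_s=0$, is convex because each summand is sublinear in $(p_s,q_s)$. It is also invariant. Merging states of equal value, or moving mass from null states to a minimizer of $v$, increases neither the divergence nor $q^\top v$. Conversely, merged mass can be split in proportion to $p$.

All random variables $X,Y$ below are nonnegative and take finitely many values. Define $\tau(X)=\sigma(p,v)$, where $v$ has the law of $X$ under $p$ and $\min v=0$. A null state can always be added to make the minimum zero. We also apply $\tau$ directly to laws, and write $\mathbf 1_x$ for the point mass at $x$.

Since $\sigma$ is a minimum of expectations, $\tau$ has three properties.

- **(P1)** $\tau\ge0$, and $\tau(aX)=a\tau(X)$ for $a\ge0$.
- **(P2)** If $X\le Y+h$ with $h\ge0$, then $\tau(X)\le\tau(Y)+h$.
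- **(P3)** $\tau(X+Y)\ge\tau(X)+\tau(Y)$.

Put $\kappa=\tau(\mathbf 1_1)$. If $\kappa=0$, then $\tau\equiv0$ and every uncertainty set is the whole simplex. For $f\in\mathcal F$, we have $\mathbf Tf(s,a)=r(s,a)+\tau(\gamma V_f(s'))$.

**Definition 1.** A *score* is a Lipschitz, concave, nondecreasing function $\ell:[0,\infty)\to\mathbb R$, with $\ell(0)=-1$ and $\sup\ell>0$, such that
$$\tau(X)\ge t\iff\mathbb E\,\ell(X/t)\ge0\qquad\text{for all }X\text{ and }t>0.\tag{1}$$

The $R$-contamination model is $\mathcal P(p)=\{(1-R)p+Rq:q\in\Delta(\mathcal S)\}$. For $R<1$ it has the score $\ell(x)=(1-R)x-1$. For a candidate value $y$ and $t=y-r$,
$$t\,\ell\big(\gamma V_f(s')/t\big)=r+\gamma(1-R)V_f(s')-y .$$
This is the robust TD error of Wang and Zou (2021) when the worst state has value zero.

Nonlinear scores also occur. The model $\{q\propto wp:1\le w\le\Gamma\}$, used in sensitivity analysis by Yadlowsky et al. (2022), has the score $\min\{x-1,(x-1)/\Gamma\}$.

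## 4 Learnable Case: Robust Minimax TD

We insert the one-sample TD error into the minimax method of Antos et al. (2008). To compare two candidates, we evaluate the error at their midpoint.

> **Algorithm 1: Robust Minimax TD**
>
> **Input:** $\mathcal F$, a score $\ell$, and $n$ transitions.
>
> 1. For $f,g\in\mathcal F$ and each transition, set $t=\frac12(f+g)(s,a)-r(s,a)$ and
> $$\xi_{f,g}=(g-f)(s,a)\cdot t\,\ell\big(\gamma V_f(s')/t\big),$$
> with $\xi_{f,g}=0$ if $t=0$.
> 2. Let $\hat{\mathcal E}(f,g)$ be the sample mean of $\xi_{f,g}$.
> 3. Choose $\hat f\in\arg\min_f\max_g\hat{\mathcal E}(f,g)$.
>
> **Output:** a policy $\hat\pi$ that is greedy for $\hat f$.

**Theorem 1** (Finite-Sample Bound). *Suppose the model has a score $\ell$ and Assumptions 1–3 hold. There is a constant $c_\ell$, depending only on $\ell$, such that with probability at least $1-\delta$,*
$$V^*(s_0)-V^{\hat\pi}(s_0)\le c_\ell\,CH^2\sqrt{\frac{\log(2|\mathcal F|^2/\delta)}{n}} .$$

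The dependence on $n$ and $|\mathcal F|$ is the same as in standard RL. No condition links the discount factor to the size of the uncertainty set.

## 5 General Case: Limits of Learning

Let $n^\star(S,\epsilon,C)$ be the least sample size with which some algorithm succeeds on every instance that satisfies Assumptions 1–3 and has at most $S$ states, two actions and $|\mathcal F|\le4$.

### 5.1 Characterization of Learnable Models

For the total variation ball of radius $\rho\in(0,1)$,
$$\tau(X)=\int_0^\infty\big(\mathbb P(X>y)-\rho\big)_+dy=\max_{\theta\ge0}\int_0^\theta\big(\mathbb P(X>y)-\rho\big)\,dy.\tag{2}$$
Indeed, each tail probability can drop by at most $\rho$. Moving the top $\rho$ of the mass to zero achieves the largest drop at every $y$.

Take $\rho=1/2$. The laws $\mathbf 1_{1/2}$ and $\frac14\mathbf 1_0+\frac34\mathbf 1_1$ both have value $1/4$, but their average has value $3/16$. Now compare two large layers of states. In the first, each state has one of the two laws, chosen at random. In the second, every state has the average law. The robust value is constant on each layer, so a tiny class represents both. Yet the data have the same distribution until some state is visited twice.

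This obstruction and discontinuity of $\tau$ are the only ones.

**Theorem 2** (Characterization). *The following are equivalent.*

*(a) The model is learnable.*

*(b) For every finite $Z\subset[0,\infty)$, $\tau$ is continuous on $\Delta(Z)$ and has convex level sets.*

*(c) Either $\tau\equiv0$ or the model has a score.*

*If these fail, then for every $\gamma$ there are $\epsilon>0$ and $C$ with $n^\star(S,\epsilon,C)=\Omega(\sqrt S)$.*

For convex models, only one family satisfies these conditions.

**Theorem 3** (Uniqueness of Contamination). *A convex model is learnable if and only if it is the $R$-contamination model for some $R\in[0,1]$. In particular, if $\varphi$ is finite on $(0,\infty)$ and $\rho>0$, then the $\varphi$-divergence ball is not learnable unless it is always the whole simplex.*

This includes Hellinger and reverse KL balls, however small the radius.

### 5.2 Dependence on the Number of States

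For the three most common balls, any fixed number of visits per state is still too few.

**Theorem 4** (Nearly Linear Lower Bounds). *Fix $\gamma\in(0,1)$ and an integer $k\ge1$.*

*(1) For total variation with radius $\rho\in(0,1)$, let $\beta=\min\{\rho,1-\rho\}$. If $S>k+4$ and $\epsilon\le\gamma^2(1-\rho)\beta/(140k^2)$, then*
$$n^\star(S,\epsilon,32)\ge\tfrac12(S-k-4)^{k/(k+1)}.$$

*(2) For the KL or $\chi^2$ ball of any radius $\rho>0$, there are $\epsilon>0$ and $C$ with $n^\star(S,\epsilon,C)=\Omega(S^{k/(k+1)})$.*

Taking $k=\lceil\log_2S\rceil$ in (1), an accuracy of order $1/\log^2S$ already costs $\Omega(S)$ samples. Up to logarithms, this is the dependence on $S$ of tabular methods.

**Remark 2.** These lower bounds also hold when the learner runs $n$ adaptive episodes from $s_0$. In the hard instances, $Q^*$ is linear in four known features. Thus neither online access nor linear realizability removes the obstruction.

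At a fixed accuracy, the exponent for total variation stays below one.

**Theorem 5** (Sublinear Upper Bound). *For total variation under Assumptions 1–3, let $k=\lceil256C^2H^4/\epsilon^2\rceil$. Some algorithm finds an $\epsilon$-optimal policy with probability at least $2/3$ from*
$$(|\mathcal S||\mathcal A|)^{1-1/k}\cdot\mathrm{poly}(C,H,1/\epsilon)\cdot\log(2|\mathcal F|)$$
*samples.*

For fixed $\gamma$, $\rho$ and $C\ge32$, the optimal exponent of $S$ therefore lies between $1-O(\sqrt\epsilon)$ and $1-\Omega(\epsilon^2)$.

## 6 Conclusion

We determined which invariant uncertainty models are learnable from robust completeness and coverage. Apart from the trivial model, they are those with a one-sample TD error, and contamination is the only divergence ball among them. For every other ball, the dual realizability assumption cannot simply be removed.

**Limitations:** The characterization does not cover sets that depend on a metric or on features, such as general Wasserstein balls. The lower bounds do not apply to a simulator that can be queried repeatedly at a chosen state. Our algorithms enumerate $\mathcal F$, and the exact power of $\epsilon$ in the total variation exponent remains open.

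# Supplementary Materials

## A Proof of Theorem 1: Finite-Sample Bound

### A.1 A Score Crosses Zero with Uniform Slope

Let $K$ be the Lipschitz constant of $\ell$. Choose $x_1<x_2$ with $0<\ell(x_1)<\ell(x_2)$, and set
$$b=\frac{\ell(x_2)-\ell(x_1)}{x_2-x_1},\qquad w=\frac{\ell(x_1)}{1+\ell(x_1)},\qquad c=wb\le K.$$
By concavity, every chord of $\ell$ in $[0,x_1]$ has slope at least $b$.

**Lemma 1.** *For every $X$ and $t>0$, writing $\tau=\tau(X)$,*
$$(\tau-t)\,\mathbb E\ell(X/t)\ge\frac{c(\tau-t)^2}{\max\{t,\tau\}}.\tag{3}$$
*Moreover, $|\tau(X)-\tau(Y)|\le(K/c)\,\mathbb E|X-Y|$.*

*Proof.* First let $h=t-\tau>0$. By (P2), $\tau(X+h')<t$ for $0\le h'<h$. By (1) and continuity of $\ell$, the variable $U=(X+h)/t$ satisfies $\mathbb E\ell(U)\le0$. Hence
$$0\ge-\mathbb P(U\le x_1)+\ell(x_1)\,\mathbb P(U>x_1),$$
which gives $\mathbb P(U\le x_1)\ge w$. On this event $\ell(X/t)\le\ell(U)-bh/t$, and elsewhere $\ell(X/t)\le\ell(U)$. Therefore
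$$\mathbb E\ell(X/t)\le-c(t-\tau)/t.\tag{4}$$

Now let $t<\tau$, and put $G=\mathbb E\ell(X/t)\ge0$. Contaminate the law of $X$ with weight $\alpha\in(G/(1+G),1)$ at zero, and call the result $X'$. Then $\mathbb E\ell(X'/t)=(1-\alpha)G-\alpha<0$, so $\tau(X')<t$. Applying (4) to $X'$ at the level $\tau$ gives
$$-\alpha\le(1-\alpha)\mathbb E\ell(X/\tau)-\alpha=\mathbb E\ell(X'/\tau)\le-c(\tau-t)/\tau .$$
Letting $\alpha\downarrow G/(1+G)\le G$ yields $G\ge c(\tau-t)/\tau$. This proves (3).

Finally, suppose $t=\tau(Y)>\tau(X)$. By (1) and (4),
$$c\,(t-\tau(X))\le t\,\mathbb E[\ell(Y/t)-\ell(X/t)]\le K\,\mathbb E|X-Y|.\qquad\square$$

### A.2 From Bellman Error to Policy Error

**Lemma 2.** *Suppose $|\tau(X)-\tau(Y)|\le L\,\mathbb E|X-Y|$ for all $X,Y$, with $L\ge1$. If $\pi$ is greedy for $f\in\mathcal F$, then*
$$V^*(s_0)-V^\pi(s_0)\le4LCH\|f-\mathbf Tf\|_1.$$

*Proof.* Let $g=\mathbf Tf=\mathbf T_\pi f$ and $e=\|f-g\|_1$. By Assumption 3,
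$$|\mathbf Tg-g|(s,a)\le L\sum_{s'}p^a_s(s')\max_{a'}|g-f|(s',a')\le LCe.$$
The same bound holds for $|\mathbf T_\pi g-g|$. By contraction, both $\|g-Q^*\|_\infty$ and $\|g-Q^\pi\|_\infty$ are at most $LCHe$. Also $|f-g|(s_0,\cdot)\le Ce$. Since $\pi$ is greedy,
$$V^*(s_0)-V^\pi(s_0)\le(Q^*-f)(s_0,\pi^*)+(f-Q^\pi)(s_0,\pi)\le2LCHe+2Ce.\qquad\square$$

### A.3 Statistical Analysis

Let $B=(1+K)H$. Since $-1\le\ell(x)\le Kx$, we have
$$|\xi_{f,g}|\le BH,\qquad\mathbb E\xi_{f,g}^2\le B^2\|f-g\|_2^2.$$

Fix $(s,a)$ and let $\tau=\mathbf Tf(s,a)-r(s,a)$. Suppose $\mathbf Tf$ equals $f$ or $g$. Then $t\ge\tau/2$, because $f,g\ge r$. Moreover $g-f=2(\tau-t)$ if $\mathbf Tf=g$, and $g-f=-2(\tau-t)$ if $\mathbf Tf=f$. So (3) gives
$$\mathbb E\xi_{f,\mathbf Tf}\ge\frac c4\|f-\mathbf Tf\|_2^2,\qquad\mathbb E\xi_{Q^*,g}\le-\frac c4\|Q^*-g\|_2^2.$$

Let $\iota=\log(2|\mathcal F|^2/\delta)$ and $\zeta=6B^2\iota/(cn)$. By Bernstein's inequality, with probability at least $1-\delta$, all pairs satisfy
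$$|\hat{\mathcal E}(f,g)-\mathbb E\xi_{f,g}|\le B\|f-g\|_2\sqrt{\frac{2\iota}n}+\frac{2BH\iota}n\le\frac c8\|f-g\|_2^2+\zeta .$$
On this event, completeness and the choice of $\hat f$ imply
$$\frac c8\|\hat f-\mathbf T\hat f\|_2^2-\zeta\le\hat{\mathcal E}(\hat f,\mathbf T\hat f)\le\max_g\hat{\mathcal E}(Q^*,g)\le\zeta .$$
Thus $\|\hat f-\mathbf T\hat f\|_1\le(10B/c)\sqrt{\iota/n}$. Lemma 2 with $L=K/c$ proves the theorem, with $c_\ell=40K(1+K)/c^2$. $\square$

## B Proof of Theorem 2: Characterization

Theorem 1 gives (c)$\Rightarrow$(a). The case $\tau\equiv0$ is trivial, since then $Q^*=r$. We prove the other two implications.

### B.1 Hard Instances

Let $Z\subset[0,1]$ be finite. Call two finitely supported priors $\nu_0,\nu_1$ on $\Delta(Z)$ *$k$-twins with values $t_0<t_1$* if $\tau=t_b$ on the support of $\nu_b$ and
$$\mathbb E_{p\sim\nu_0}\,p^{\otimes k}=\mathbb E_{p\sim\nu_1}\,p^{\otimes k}.$$
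Let $m(z)$ be the largest value of $p(z)$ over both supports.

**Lemma 3.** *Given $k$-twins, let $C=8\sum_zm(z)$ and $\epsilon<\gamma^2\kappa(t_1-t_0)/4$. Then for every $N\ge1$,*
$$n^\star(N+|Z|+2,\epsilon,C)\ge\tfrac12N^{k/(k+1)}.$$

*Proof.* Note that $\kappa\ge t_1>0$. Draw $b\in\{0,1\}$ uniformly, and then draw $p_1,\dots,p_N$ independently from $\nu_b$. The states are $s_0$, middle states $1,\dots,N$, one payoff state for each $z\in Z$, and $\bot$. The action matters only at $s_0$.

| State and action | Reward | Next state | $Q^*$ |
|---|---|---|---|
| $s_0$, action $0$ | $\gamma^2\kappa(t_0+t_1)/2$ | $\bot$ | the reward |
| $s_0$, action $1$ | $0$ | uniform middle state | $\gamma^2\kappa t_b$ |
| middle state $i$ | $0$ | payoff state $z\sim p_i$ | $\gamma t_b$ |
| payoff state $z$ | $z$ | $\bot$ | $z$ |
| $\bot$ | $0$ | $\bot$ | $0$ |

*Completeness.* For $j,j'\in\{0,1\}$, let $f_{j,j'}$ be the last column with $t_j$ in the middle layer and $t_{j'}$ at $(s_0,1)$. These four functions do not depend on $b$ or on the $p_i$. In every realization, $\mathbf Tf_{j,j'}=f_{b,j}$.

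*Coverage.* Let $\mu$ give mass $1/4$ to each of the four groups of states, with uniform actions. Make it uniform on the middle states and proportional to $m$ on the payoff states. Then Assumption 3 holds with the stated $C$.

*Indistinguishability.* Give the learner $n$ pairs $(i,z)$, with $i$ uniform and $z\sim p_i$. From these it can simulate $n$ offline transitions or $n$ adaptive episodes, since everything else is known.

Condition on the sequence of indices. If no index appears more than $k$ times, the payoffs have the same law under both values of $b$, by the twin property. For $n\le\frac12N^{k/(k+1)}$, the complementary event has probability at most
$$\binom n{k+1}N^{-k}\le\frac18 .$$
So no test finds $b$ with probability above $9/16$.

The optimal action at $s_0$ is $b$, and the other action loses $\gamma^2\kappa(t_1-t_0)/2>2\epsilon$. An $\epsilon$-optimal policy therefore puts probability more than $1/2$ on $b$, and so reveals it. Since $9/16<2/3$, no algorithm succeeds on every realization. $\square$

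### B.2 Learnability Implies (b)

Suppose (b) fails. By (P1), we may assume $Z\subset[0,1]$.

If a level set is not convex, then two laws with the same value have a mixture with a different value. The mixing prior on the two laws and the point mass at their mixture are $1$-twins. Lemma 3 gives $n^\star=\Omega(\sqrt S)$.

If $\tau$ is discontinuous, take $p^{(j)}\to p$ with $|\tau(p^{(j)})-\tau(p)|\ge d>0$. Use the construction of Lemma 3 with $N=1$ and point masses at $p$ and $p^{(j)}$ as priors. The coverage constant is at most $8|Z|$, and the action gap is at least $\gamma^2\kappa d/2$. For fixed $n$, the total variation distance between the two data distributions tends to zero as $j\to\infty$. So no finite $n$ suffices.

### B.3 Construction of a Score from (b)

Assume (b) and $\kappa>0$.

*Separation.* Fix a finite $Z\supseteq\{0,2/\kappa\}$. On a segment of $\Delta(Z)$, $\tau$ is continuous and its level sets are intervals, so it is monotone. Hence $A=\{\tau\ge1\}$ and its complement are both convex. The set $A$ is closed. Both sets have interior, since $\tau(\mathbf 1_0)=0$ and $\tau(\mathbf 1_{2/\kappa})=2$.

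Separate them by a nonconstant affine function $p\mapsto\mathbb E_p\ell_Z$ that is nonnegative on $A$. The set where it is positive is nonempty and lies in $A$. Taking closures gives
$$A=\{p:\mathbb E_p\ell_Z\ge0\}.$$
In particular $\ell_Z(0)<0$, and we normalize it to $-1$. The boundary of $A$ is a hyperplane section through the interior of the simplex, so it determines $\ell_Z$. The functions $\ell_Z$ therefore agree as $Z$ grows. They define a function $\ell$ on $[0,\infty)$ with $\sup\ell>0$, and (P1) gives (1).

*Shape.* Since $\ell$ takes both signs, any law can be included with small positive weight in a mixture with $\mathbb E\ell=0$. Such a mixture has $\tau\ge1$.

Include $\mathbf 1_x$ in this way and then raise that atom to $y>x$. By (P2) and (1), $\ell(y)\ge\ell(x)$.

Next include $\frac12(\mathbf 1_x+\mathbf 1_y)$. Average the resulting variable with its copy in which these two atoms are exchanged. By (P1), (P3) and (1),
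$$\ell\Big(\frac{x+y}2\Big)\ge\frac{\ell(x)+\ell(y)}2 .$$
A monotone midpoint-concave function is concave.

*Lipschitz continuity.* The function $\ell$ is continuous on $(0,\infty)$ and negative below $1/\kappa$. So there is $x_1$ with $0<\ell(x_1)<\sup\ell$, and $\ell$ is strictly increasing on $(0,x_1]$.

Let $X$ equal $0$ with probability $w=\ell(x_1)/(1+\ell(x_1))$, and $x_1$ otherwise. Then $\tau(X)=1$ by (1). By (P2), $\tau(X+h)<1+2h$ for $h>0$. Applying (1) again,
$$w\Big[\ell\Big(\frac h{1+2h}\Big)-\ell(0)\Big]<(1-w)\Big[\ell(x_1)-\ell\Big(\frac{x_1+h}{1+2h}\Big)\Big]=O(h).$$
So $\ell$ has a finite right slope at zero. Being concave and nondecreasing, it is Lipschitz. $\square$

## C Proof of Theorem 3: Uniqueness of Contamination

Contamination is learnable by Theorem 2. Conversely, take a learnable convex model. If $\tau\equiv0$, it is contamination with $R=1$. Otherwise it has a score $\ell$. By (3), $\mathbb E\ell(X)=0$ implies $\tau(X)=1$, and $\ell(x)$ has the sign of $\kappa x-1$.

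**A common supporting function.** Fix a finite $Z\supseteq\{0,2/\kappa\}$. Convexity of the model makes $\tau$ convex on $\Delta(Z)$. The section $\{\mathbb E\ell=0\}$ contains an interior point of the simplex. Take an affine minorant of $\tau$ that touches it at this point.

On the section, the minorant is at most $1$ and equals $1$ at a relative interior point. It is therefore constant there, and so has the form $1+\lambda\mathbb E\ell$. This gives
$$\tau(X)\ge1+\lambda\,\mathbb E\ell(X)\tag{5}$$
for all $X$ with values in $Z$.

The admissible values of $\lambda$ form a nonempty closed set. Testing with $\mathbf 1_0$ and $\mathbf 1_{2/\kappa}$ shows that it lies in $[1,1/\ell(2/\kappa)]$. These compact sets shrink as $Z$ grows, so a single $\lambda\ge1$ satisfies (5) for every $X$.

**A differential equation.** Suppose $\mathbb E\ell(X)=0$. Applying (5) to $aX$ gives
$$\mathbb E\ell(aX)\le(a-1)/\lambda\qquad(a>0),$$
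with equality at $a=1$. If $\ell$ is differentiable at the nonzero values of $X$, differentiating at $a=1$ shows that $\mathbb ED(X)=0$, where
$$D(x)=x\ell'(x)-\frac{1+\ell(x)}\lambda,\qquad D(0)=0.$$

Take $X$ supported on $\{0,y\}$ with $y>1/\kappa$ a point of differentiability. This gives $D(y)=0$. Then take $X$ supported on $\{x,y\}$ with $x<1/\kappa$ another such point. This gives $D(x)=0$.

Hence $(\log(1+\ell))'=1/(\lambda x)$ almost everywhere on $(0,\infty)$. This function is locally Lipschitz and $\ell(1/\kappa)=0$, so
$$1+\ell(x)=(\kappa x)^{1/\lambda}.$$
Since $\ell$ is Lipschitz at zero, $\lambda=1$. Thus $\tau(X)=\kappa\mathbb EX$, that is,
$$\sigma(p,v)=\kappa\,p^\top v+(1-\kappa)\min v .$$
A compact convex set is determined by its support function. So the model is contamination with $R=1-\kappa$.

**Finite divergences.** Suppose $\varphi$ is finite on $(0,\infty)$, $\rho>0$, and the ball equals contamination with $\kappa>0$. Let $p=(h,1-h)$ and $q=(\kappa h/2,\,1-\kappa h/2)$. Their divergence tends to zero as $h\to0$, so $q$ eventually lies in the ball. But $q\ge\kappa p$ fails, a contradiction. $\square$

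## D Proof of Theorem 4: Nearly Linear Lower Bounds

By Lemma 3, it suffices to construct $k$-twins.

### D.1 Total Variation

Let $d=\beta/(34k^2)$ and $z_j=\frac12+\frac j{2k}$ for $0\le j\le k$. Let $Z=\{0,z_0,\dots,z_k\}$. For $0\le i\le2k+1$, define $p_i\in\Delta(Z)$ by its tail:
$$p_i(X>y)=\begin{cases}\rho+\beta-2di^2,&0\le y<z_0,\\ \rho+8dk(i-2j-1),&z_j\le y<z_{j+1},\quad 0\le j<k,\\ 0,&y\ge1.\end{cases}$$
This function is nonincreasing with values in $[0,1]$, because
$$|8dk(i-2j-1)|\le16dk^2\le\beta-2di^2\le\beta .$$

Summing over the intervals gives
$$\int_0^{z_j}\big(p_i(X>y)-\rho\big)\,dy=\frac\beta2-d(i-2j)^2 .$$
The maximum in (2) is attained at a point of $Z$. So $\tau(p_i)=\beta/2$ for even $i$, and $\tau(p_i)=\beta/2-d$ for odd $i$.

Give $p_i$ the weight $2^{-2k}\binom{2k+1}i$. The even indices form one prior and the odd indices form the other. Each entry of $p_i^{\otimes k}$ is a polynomial in $i$ of degree at most $2k$. For every such polynomial $P$,
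$$\sum_i(-1)^i\binom{2k+1}iP(i)=0 .$$
The two priors are therefore $k$-twins with gap $d$.

Only the masses at $0$, $z_0$ and $z_k$ depend on $i$, so $\sum_zm(z)\le4$. Since $\kappa=1-\rho$ and $|Z|=k+2$, Lemma 3 proves (1).

### D.2 KL and $\chi^2$

We show that one level set of $\tau$ contains so many flat pieces that no polynomial of degree $k$ vanishes on it.

**Flat pieces.** For $\theta>1$, define
$$\text{KL:}\quad\varphi(w)=w\log w,\qquad W_\theta(x)=e^{\rho+\theta(1-x)};$$
$$\chi^2\text{:}\quad\varphi(w)=w^2-w,\qquad W_\theta(x)=\frac{(1+\rho)(\theta-x)_+}{\theta-1}.$$
Let $u_\theta=W_\theta-1$ and $v_\theta=\varphi(W_\theta)-\rho$. We claim that
$$\mathbb Eu_\theta(X)=\mathbb Ev_\theta(X)=0\quad\Longrightarrow\quad\tau(X)=1.\tag{6}$$

The hypotheses say that $W_\theta(X)$ is a feasible likelihood ratio, and substitution gives $\mathbb E[XW_\theta(X)]=1$. Let $W$ be any other feasible ratio. For KL, the Gibbs variational inequality gives
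$$\theta\,\mathbb E[W(1-X)]\le\rho+\log\mathbb Ee^{\theta(1-X)}=0.$$
For $\chi^2$, Cauchy–Schwarz gives
$$\mathbb E[W(\theta-X)]\le\sqrt{(1+\rho)\,\mathbb E(\theta-X)_+^2}=\theta-1.$$
In both cases $\mathbb E[WX]\ge1$, which proves (6).

The range of $W_\theta$ contains $(0,M]$, where $M=W_\theta(0)$. In both cases
$$\varphi(0)=\varphi(1)=0<\rho<\varphi(M)/M.$$
So $(1,\rho)$ lies strictly between the graph of $\varphi$ and its chord over $[0,M]$. Equivalently, the origin is interior to the convex hull of the range of $(u_\theta,v_\theta)$.

**No polynomial of degree $k$.** Take $\theta=2,\dots,k+2$. The $2k+2$ functions $u_\theta,v_\theta$ are linearly independent. For KL this follows from the independence of $1$, $e^{-\theta x}$ and $xe^{-\theta x}$ over these $\theta$. For $\chi^2$ it follows from the independence of $1$, $(\theta-x)_+$ and $(\theta-x)_+^2$.

Choose a finite $Z\ni0$ on which both the independence and the convex hull property persist. Then each subspace
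$$E_\theta=\{p\in\mathbb R^Z:p^\top u_\theta=p^\top v_\theta=0\}$$
contains a strictly positive vector.

Let $\mathcal L$ be the set of full-support laws on $Z$ with $\tau=1$. Suppose a homogeneous polynomial $P$ of degree $k$ vanishes on $\mathcal L$. By (6), it vanishes on a relatively open part of each $E_\theta$, and hence on all of $E_\theta$.

Extend the $2k+2$ linear forms to a coordinate system. For each of the $k+1$ values of $\theta$, every monomial of $P$ must contain one of the two coordinates belonging to $\theta$. This is impossible in degree $k$, so $P=0$.

**Twins.** It follows that there are $p_1,\dots,p_J\in\mathcal L$ whose powers $p_j^{\otimes k}$ form a basis of the symmetric $k$-tensors.

Fix $t<1$ close to $1$. The function $\alpha\mapsto\tau((1-\alpha)p_j+\alpha\mathbf 1_0)$ is continuous on $[0,1)$, because $\tau$ is convex and these laws have full support. It is also at most $1-\alpha$. So it equals $t$ at some $\alpha\le1-t$. Call the resulting law $p_j'$.

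As $t\uparrow1$, we have $p_j'\to p_j$. For $t$ close enough to $1$, the tensors $(p_j')^{\otimes k}$ are still a basis, and
$$\frac1J\sum_jp_j^{\otimes k}=\sum_jw_j\,(p_j')^{\otimes k}\qquad\text{with all }w_j>0.$$
Summing all entries shows that $\sum_jw_j=1$. The two sides thus define $k$-twins, once $Z$ is rescaled into $[0,1]$. Lemma 3 proves (2). $\square$

## E Proof of Theorem 5: Sublinear Upper Bound

Let $M=|\mathcal S||\mathcal A|$.

**Lemma 4.** *Suppose $\mu(D)\ge\alpha$, and let $\Lambda=10M^{1-1/k}/\alpha$. Among $\lceil4k\Lambda\rceil$ independent draws from $\mu$, some element of $D$ appears at least $k$ times with probability at least $1/2$.*

*Proof.* First make a Poisson number of draws with mean $k\Lambda$, so that the counts are independent Poisson variables.

If some $x\in D$ has $\Lambda\mu(x)\ge4$, a Chernoff bound shows that its count is below $k$ with probability at most $(4e^{-3})^k<1/5$.

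Otherwise, write each count as a sum of $k$ independent Poisson variables. Each $x\in D$ then appears at least $k$ times with probability at least
$$(1-e^{-\Lambda\mu(x)})^k\ge(\Lambda\mu(x)/5)^k.$$
By Jensen's inequality, these probabilities sum to at least $M^{1-k}(\Lambda\alpha/5)^k\ge2$. So the failure probability is at most $e^{-2}<1/5$.

Finally, by Markov's inequality, the Poisson number of draws exceeds $4k\Lambda$ with probability at most $1/4$. $\square$

**Algorithm.** Put $\eta=\epsilon/(8CH)$, so that $k\ge4H^2/\eta^2$. Split the data into batches of the size given by Lemma 4 with $\alpha=\eta/H$. For $f,g\in\mathcal F$, let $D_{f,g}=\{|f-g|>\eta\}$.

In each batch, find the first pair $(s,a)\in D_{f,g}$ to occur $k$ times. Let $\hat y$ be $r(s,a)$ plus $\tau$ of the empirical law of $\gamma V_f(s')$ over those $k$ transitions. Record
$$\operatorname{sign}\big((g-f)(s,a)\big)\cdot\Big(\hat y-\tfrac12(f+g)(s,a)\Big),$$
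or record $0$ if no such pair exists. Choose $\hat f$ to minimize the maximum over $g$ of the average record, and output its greedy policy.

**Analysis.** The selection of $(s,a)$ does not look at next states. By (2), the conditional bias of $\hat y$ as an estimate of $\mathbf Tf(s,a)$ is at most the expected integral of the error in the empirical tail over $[0,H]$. This is at most $H/(2\sqrt k)\le\eta/4$. Two facts follow.

- If $f=Q^*$, the record has mean at most $0$ for every $g$.
- If $g=\mathbf Tf$ and $\mu(D_{f,g})\ge\eta/H$, the record has mean at least $\frac12\cdot\frac\eta4=\frac\eta8$.

For each $(f,g)$, the records are independent across batches and lie in $[-H,H]$. Use $O(H^2\eta^{-2}\log(2|\mathcal F|))$ batches. By Hoeffding's inequality, all averages are within $\eta/20$ of their means with probability at least $2/3$.

On this event, the two facts force $\mu(D_{\hat f,\mathbf T\hat f})<\eta/H$, and so $\|\hat f-\mathbf T\hat f\|_1\le2\eta$. By (2), Lemma 2 applies with $L=1$. The policy error is therefore at most $8CH\eta=\epsilon$. Multiplying the number of batches by their size gives the stated sample complexity. $\square$
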